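# How far the MIQCR method can be improved in the presence of continuous variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(MQP)$ be a box-constrained quadratic program with $n$ integer and $m$ continuous variables, whose objective function is convex in the continuous ones. The MIQCR method of Billionnet, Elloumi and Lambert rewrites $(MQP)$ with a convex quadratic objective function and with linear constraints that do not depend on the objective. We study all exact reformulations of this type, and measure their worst-case root gap relative to the range of the objective.

The gap of MIQCR is at most 6 when $m=0$, and it grows like $\sqrt{\min(n,m)}$ in general. Suppose that we allow $r$ inequalities, with $r$ above a fixed polynomial, and $k$ integer variables that are not determined by the original integer ones. We prove that one plus the best possible gap has order
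$$1+2^{-k/m}\sqrt{\min(n,m)/\log r},$$
up to a factor $O((\log\log r)^2)$. We also show that, with a single continuous variable, attaining the standard semidefinite bound on all instances requires $1.5^n$ inequalities, whatever the number of integer variables.

**Key words:** Mixed-integer quadratic programming, convex reformulation, semidefinite programming, extended formulations, lower bounds

## 1 Introduction

We consider integer variables with ranges $\{0,\dots,u_i\}$, $u_i\ge1$, together with bounded continuous variables. Once every variable is scaled to $[-1,1]$, our problem is

$$(MQP)\quad\begin{cases}\text{Min } & h(x,w)=x^TAx+x^TBw+w^TCw+a^Tx+c^Tw+c_0\\ \text{s.t. } & x_i\in\{-1,\,-1+2/u_i,\,\dots,\,1\}\qquad i=1,\dots,n\\ & -1\le w_j\le 1\qquad j=1,\dots,m\end{cases}$$

where $A$ is symmetric and $C\succeq0$. We denote the feasible set by $D$, and put $\nu=\min(n,m)$.

Billionnet, Elloumi and Lambert [2] solve such programs, and more general linearly constrained ones, by convex reformulation. Their method, MIQCR, lifts $D$ into a polyhedron that does not depend on $h$. It then replaces $h$ by a convex quadratic function that takes the same values at the mixed-integer points. They prove that the best root bound in their family of reformulations is the value of a semidefinite program. In the mixed case, this program lacks the usual inequalities on products of two continuous variables. Elloumi and Lambert [7] later made use of such products, but within a spatial branch and bound algorithm.

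We ask how much is lost through the continuous variables, and whether another polyhedron or another convex quadratic function could avoid the loss. We allow any polyhedron that is independent of $h$, and any convex quadratic function that equals $h$ at its mixed-integer points. There are two resources: the number $r$ of inequalities, and the number $k$ of *free* integer variables, those that are not functions of $x$. MIQCR has $k=0$. The *gap* is the worst-case difference between the optimum and the root bound, divided by $\max_Dh-\min_Dh$. In this model we obtain three results.

- For $m=1$, the standard semidefinite bound cannot be attained on all instances unless $r\ge1.5^n$, for any $k$ (Theorem 1). For $m=0$, MIQCR attains it with polynomial size.
- One plus the gap is at least a constant times $2^{-k/m}\sqrt{\nu/\log r}\,/(\log\log r)^2$ (Theorem 2).
- An explicit refinement of MIQCR has gap $O(1+2^{-k/m}\sqrt{\nu/\log r})$, provided that $r$ exceeds a fixed polynomial (Theorem 3 and Corollary 2).

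For instance, take $m=n$, polynomial size, and bounds $u_i$ of polynomial length. With $O(n)$ free integer variables, the gap of MIQCR can be divided by about $\sqrt{\log n}$, and by essentially no more. To obtain a bounded gap, $(\frac12+o(1))\,n\log_2n$ free integer variables are necessary and sufficient. Both lower bounds use instances with $C=0$.

Constant relative guarantees for semidefinite relaxations over a box go back to Nesterov [18] and Ye [23]. Boland et al. [3] showed that the McCormick relaxation of a bilinear function can lose a factor of order $\sqrt n$, and no more. Their result is the reason for the behaviour of MIQCR itself, but it concerns one particular polyhedron. Lower bounds on the number of integer variables are known for mixed-integer linear descriptions of combinatorial polytopes [5, 10]; they do not concern the root bound.

The closest result on arbitrary polyhedra is due to Fawzi [8]. He proved that a polytope containing the $n\times n$ density matrices, with at most twice their Gaussian width, has extension complexity $\exp(\Omega(n^{1/3}))$. Like him, we use Gaussian objective functions. His estimate loses a factor $(\log r)^{3/2}$, and we need a new positivity statement, Proposition 1, to come close to the correct factor $(\log r)^{1/2}$. The lifting theorems of [6, 14] enlarge the number of variables polynomially, so they do not give the exponent of $\nu$. The recent exponential bounds of [13, 19] hold for semidefinite programs too. Such bounds cannot give a growing gap on our bilinear instances, where a small semidefinite program has a bounded one.

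The paper is organized as follows. Section 2 recalls MIQCR. Section 3 defines general schemes and treats one continuous variable. Section 4 proves the main lower bound, and Section 5 gives the nearly matching construction. Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|M\|=\max\{y^TMy' : \|y\|_\infty,\|y'\|_\infty\le1\}$.

## 2 The original MIQCR (Mixed Integer Quadratic Convex Reformulation) method [2]

Let $z=(x,w)$. For every product $z_iz_j$ with at least one integer factor, the authors of [2] introduce a variable $Y_{ij}$. They write each integer variable in base 2, and they enforce $Y_{ij}=z_iz_j$ by linearizing the products with the binary digits. This takes $O((n+m)\sum_i\log_2 2u_i)$ inequalities.

They also determine the projection of the continuous relaxation on $(z,Y)$ [2, Theorems 1 and 3]. In our scaling, it is described by the bounds on $z$, the symmetry of $Y$, and the linearizations of

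$$(1\pm z_i)(1\pm z_j)\ge0,\qquad (x_i+1)(x_i+1-2/u_i)\ge0. \tag{1}$$

The first family ranges over the pairs for which $Y_{ij}$ exists. It follows that $|Y_{ij}|\le1$, and that $Y_{ii}=1$ when $u_i=1$.

Since there is no equality constraint here, their objective functions are

$$h_\beta(z,Y)=h(z)+\sum_{i,j}\beta_{ij}(z_iz_j-Y_{ij}), \tag{2}$$

where $\beta$ is symmetric and vanishes on pairs of continuous variables. Among the matrices $\beta$ that make $h_\beta$ convex, MIQCR selects one with the best root bound.

## 3 Dealing with one continuous variable

### 3.1 General convex reformulation schemes

A *scheme* for $D$ is a polyhedron $P$ of points $p=(x,w,v)$, in which some coordinates of $v$ are declared integer. We write $P_{\mathbb Z}$ for the set of points of $P$ at which these coordinates are integers. We require that the projection of $P_{\mathbb Z}$ on $(x,w)$ is $D$.

The polyhedron is described by any number of equations and by $r\ge1$ inequalities $e_i(p)\ge0$. An integer coordinate is *free* if its value on $P_{\mathbb Z}$ is not a function of $x$, and $k$ denotes the number of free coordinates. Coefficients are arbitrary reals, and integer coordinates may be unbounded.

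A *convex reformulation* of $h$ is a convex quadratic function $F$ of all the variables such that $F(p)=h(x,w)$ on $P_{\mathbb Z}$. We set

$$v_P(h)=\sup_F\,\inf_{p\in P}F(p),\qquad \operatorname{gap}(P)=\sup_h\frac{\min_Dh-v_P(h)}{\max_Dh-\min_Dh}.$$

Here $h$ ranges over the objective functions of $(MQP)$ that are not constant on $D$. If $h$ has no convex reformulation, then $v_P(h)=-\infty$.

This definition covers other encodings of the integers, slack variables, products of any degree, and any fixed family of cuts. As usual for extended formulations, $P$ may not depend on $h$. Without some such condition the question is void: when $C=0$, one could linearize $h$ and add the single inequality $h\ge\min_Dh$.

We say that two points of $P_{\mathbb Z}$ are in the same *class* if they have the same $x$ and their free coordinates have the same parities. There are at most $2^k$ classes for each $x$. The following lemma combines the factorization argument of Yannakakis [22] with the midpoint argument of Lubin, Vielma and Zadik [17].

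**Lemma 1.** *Suppose that $C=0$, and let $\lambda\le v_P(h)$ be real. There are numbers $\mu_1,\dots,\mu_r\ge0$ and a function $\sigma\ge0$, constant on each class, such that*
$$h(x,w)-\lambda=\sigma(p)+\sum_{i=1}^r\mu_ie_i(p)\qquad\text{for all }p\in P_{\mathbb Z}. \tag{3}$$

*Proof.* The right-hand sides of (3) form a finitely generated cone of functions. Such a cone is closed, so we may assume $\lambda<v_P(h)$.

Take a convex reformulation $F$ with $F\ge\lambda$ on $P$, and let $Q\succeq0$ be the matrix of its quadratic part. By the Frank–Wolfe theorem, $F$ has a minimizer $p^*$ on $P$. The optimality conditions give multipliers $\mu_i\ge0$ such that, on $P$,
$$F(p)-\lambda=\underbrace{F(p^*)-\lambda+(p-p^*)^TQ(p-p^*)}_{\sigma(p)}+\sum_i\mu_ie_i(p).$$

Let $p$ and $p'$ be in the same class. Their midpoint belongs to $P_{\mathbb Z}$. Since $h$ is affine in $w$ for fixed $x$, the value of $F$ at this midpoint is $(F(p)+F(p'))/2$. Hence $(p-p')^TQ(p-p')=0$. This gives $Q(p-p')=0$, and so $\sigma(p)=\sigma(p')$. □

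### 3.2 The cost of the semidefinite bound

By the *standard semidefinite bound* we mean the minimum of the linearized objective subject to $Y\succeq zz^T$ and $Y_{ii}\le1$, for all variables including the continuous ones. When $m=0$, the bound of MIQCR is at least as good [2, Theorem 2].

**Theorem 1.** *Let $m=1$, and let $P$ be a scheme with $r<1.5^n$ inequalities and any number of integer variables. There is an instance with $C=0$ whose standard semidefinite bound equals $\min_Dh$, and for which $v_P(h)<\min_Dh$.*

*Proof.* Put $\bar x_i=(1+x_i)/2$ and $\bar w=(1+w)/2$. For $q\in\{0,1\}^n$, let
$$h_q=(q^T\bar x-1+\bar w)^2+\bar w(1-\bar w)=(1-\bar w)(q^T\bar x-1)^2+\bar w\,(q^T\bar x)^2 .$$
The first expression shows that the standard semidefinite bound is nonnegative. The second shows that $C=0$ and that $\min_Dh_q=0$.

Suppose that $v_P(h_q)=0$ for all $q$. Let $\sigma_q$ and $\mu_i(q)$ be given by Lemma 1 with $\lambda=0$. The number of classes is finite. So for each $\bar x\in\{0,1\}^n$ we can choose points $p^1,p^2,\dots$ in a single class above $\bar x$, with $\bar w^j>0$ and $\bar w^j\to0$. Let $S(\bar x)$ be the set of indices $i$ for which $e_i(p^j)$ does not tend to 0.

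1. If $q^T\bar x=1$, then $h_q=\bar w^j\to0$ along this sequence. All terms of (3) are nonnegative, so $\mu_i(q)=0$ for every $i\in S(\bar x)$.
2. If $q^T\bar x=0$, then $h_q=1-\bar w^j\to1$. The constant value of $\sigma_q$ on the class is at most $1-\bar w^1<1$. So $\mu_i(q)>0$ for some $i\in S(\bar x)$.

Thus the $r$ product sets $\{q:\mu_i(q)>0\}\times\{\bar x:i\in S(\bar x)\}$ cover the $3^n$ pairs with $q^T\bar x=0$, and contain no pair with $q^T\bar x=1$. This is the covering problem used in [9]. Kaibel and Weltge [11] proved that a product set with no pair of the second kind contains at most $2^n$ pairs of the first kind. Therefore $r\ge1.5^n$, a contradiction. □

## 4 Dealing with many continuous variables

Theorem 1 does not say how large the loss is. We now bound it from below, for all $n,m\ge1$.

**Theorem 2.** *Let $P$ be a scheme with $r$ inequalities and $k$ free integer variables, and let $d=\ln 4r$. Then*
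$$1+2\operatorname{gap}(P)\ \ge\ 10^{-7}\,\frac{2^{-k/m}}{(\log_22d)^2}\sqrt{\frac{\nu}{d}} .$$
*The same holds if the gap is taken only over the functions $h=x^TBw$.*

We will integrate (3) against a signed weight. This weight is almost nonnegative on each term of the right-hand side, and it has a large negative correlation with $x^TBw$. In this section we fix $d\ge1$ and put

$$\Lambda=\log_22d,\qquad T=\lceil d/\Lambda^2\rceil,\qquad L=5\Lambda,\qquad \rho=\frac1{80L^3}=\frac{10^{-4}}{\Lambda^3}.$$

We have $\Lambda\ge1$ and $d/\Lambda^2\ge1/3$. Hence $\log_2T\le\Lambda$ and $T\le4d/\Lambda^2$.

### 4.1 Smoothing with bounded perturbations

The functions of this subsection are positive, bounded and Borel on a Euclidean space. We call $f$ *$(\ell,\kappa)$-regular* if
$$f(y')\le e^{\ell|y'-y|+\kappa}f(y)\qquad\text{for all }y,y'.$$
Let $H_sf(y)=\mathbb E f(y+\sqrt s\,\delta)$, where $\delta$ is a standard Gaussian vector.

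**Lemma 2.** *If $f$ is $(\ell,\kappa)$-regular and $s>0$, then*
$$|\nabla\ln H_sf(y)|=\frac{\big|\mathbb E[f(y+\sqrt s\,\delta)\,\delta]\big|}{\sqrt s\,H_sf(y)}\le \ell+\sqrt{2\kappa/s}.$$
*In particular, $H_sf$ is $(\ell+\sqrt{2\kappa/s},\,0)$-regular.*

*Proof.* The equality follows by differentiating the Gaussian density. Let $\mathbb E_y$ denote expectation after reweighting $\delta$ by $f(y+\sqrt s\,\delta)/H_sf(y)$. For every vector $\theta$, Jensen's inequality and a translation give
$$e^{\langle\theta,\mathbb E_y\delta\rangle}\le\mathbb E_ye^{\langle\theta,\delta\rangle}=e^{|\theta|^2/2}\,\frac{H_sf(y+\sqrt s\,\theta)}{H_sf(y)}\le e^{|\theta|^2/2+\ell\sqrt s|\theta|+\kappa}.$$
Optimizing over $\theta$ gives $|\mathbb E_y\delta|\le\ell\sqrt s+\sqrt{2\kappa}$. □

We say that a function has *age 0* if it equals $H_Tf$ for some $f$ with values in $[e^{-d},1]$. A function $f_{t+1}$ has *age $t+1$* if
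$$\tfrac12H_1f_t\le f_{t+1}\le\tfrac32H_1f_t$$
for some $f_t$ of age $t$.

Applying Lemma 2 at every step would make $\ell$ grow linearly with $t$. By grouping the steps, we make it grow only logarithmically. A related logarithmic effect is known for the velocities of action minimizers in bounded time-dependent potentials [12].

**Lemma 3.** *Every function of age $t\le T$ is $(L,\ln3)$-regular.*

*Proof.* Let $f_0=H_Tf,f_1,\dots,f_t$ be a sequence as in the definition. Since $f$ is $(0,d)$-regular, Lemma 2 shows that $f_0$ is $(\sqrt2\Lambda,0)$-regular. We may therefore assume $t\ge1$.

We have $2^{-s}H_sf_j\le f_{j+s}\le(3/2)^sH_sf_j$. By Lemma 2,
$$f_j\text{ is }(\ell,\kappa)\text{-regular}\ \Longrightarrow\ f_{j+s}\text{ is }\big(\ell+\sqrt{2\kappa/s},\ s\ln3\big)\text{-regular}. \tag{4}$$

Let $J=\lfloor\log_2t\rfloor+1$, and let $s_j=\lfloor t/2^{j-1}\rfloor-\lfloor t/2^j\rfloor$ for $j=1,\dots,J$. These are positive integers with sum $t$. They satisfy $s_J=1$ and $s_{j-1}\le2s_j+1\le3s_j$.

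Apply (4) with $s=s_1,\dots,s_J$ in turn. The first application does not increase $\ell$, because $\kappa=0$. Each later one increases it by at most $\sqrt{6\ln3}<3$. At the end, $\kappa=\ln3$ and $\ell\le\sqrt2\Lambda+3\log_2T\le L$. □

**Lemma 4.** *Let $f$ on $\mathbb R^{n+m}$ and $g$ on $\mathbb R^{n\times m}$ be $(L,\ln3)$-regular. Let $(\xi,\gamma)$ and $B$ be standard Gaussian in these spaces, and put*
$$U(y)=\frac{\mathbb E[f(y+(\xi,\gamma))\,\xi\gamma^T]}{H_1f(y)},\qquad V(Z)=\frac{\mathbb E[g(Z+B)\,B]}{H_1g(Z)} .$$
*Then $|U(y)|\le5L^2$ and $|V(Z)|\le2L$ for all $y$ and $Z$.*

*Proof.* The bound on $V$ follows from Lemma 2 with $s=1$, since $L\ge5$.

The function $\psi(y)=\inf_{y'}\{\ln f(y')+L|y-y'|\}$ is $L$-Lipschitz, and $e^\psi\le f\le3e^\psi$. Let $X=\psi(y+(\xi,\gamma))$. Gaussian concentration [16] gives $\mathbb Ee^{2(X-\mathbb EX)}\le e^{2L^2}$, and Jensen's inequality gives $\mathbb Ee^X\ge e^{\mathbb EX}$. So the density $\varphi=f(y+(\xi,\gamma))/H_1f(y)$ satisfies $(\mathbb E\varphi^2)^{1/2}\le3e^{L^2}$.

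Let $M$ be a matrix with $|M|=1$ and singular values $\alpha_i$. Then
$$\mathbb Ee^{\xi^TM\gamma/2}=\prod_i(1-\alpha_i^2/4)^{-1/2}\le(4/3)^{1/2}.$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$e^{\langle M,U(y)\rangle/4}\le\mathbb E\big[\varphi\, e^{\xi^TM\gamma/4}\big]\le3(4/3)^{1/4}e^{L^2}.$$
Hence $\langle M,U(y)\rangle\le4L^2+5\le5L^2$. □

### 4.2 A signed weight

Let $(\xi_t,\gamma_t,B_t)$, $t=1,\dots,2T$, be independent standard Gaussian elements of $\mathbb R^n\times\mathbb R^m\times\mathbb R^{n\times m}$. Define
$$(\xi,\gamma,B)=\frac1{\sqrt{2T}}\sum_{t=1}^{2T}(\xi_t,\gamma_t,B_t),\qquad \Theta=\prod_{t=1}^{T}\big(1-\rho\,\xi_t^TB_t\gamma_t\big).$$
The triple $(\xi,\gamma,B)$ is again standard Gaussian. In high dimension, each factor of $\Theta$ is negative about half of the time. Nevertheless, the following holds in every dimension.

**Proposition 1.** *If $f$ and $g$ are Borel functions with values in $[e^{-d},1]$, then $\mathbb E[f(\xi,\gamma)\,g(B)\,\Theta]\ge0$.*

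*Proof.*

1. We first recall the rounding of Krivine [15]. Let $M,M'$ range over the Euclidean unit ball of $\mathbb R^{n\times m}$. Expand the sine in its power series, and represent the powers of $\langle M,M'\rangle$ by tensor powers. Since $\sinh(\pi/4)<1$, the resulting vectors can be completed to unit vectors with two further coordinates. We obtain continuous maps $\phi,\phi'$ into the unit sphere of $\ell_2$ such that
$$\langle\phi(M),\phi'(M')\rangle=\sin\big(\tfrac\pi4\langle M,M'\rangle\big).$$
Let $\omega$ be a sequence of independent standard Gaussians. Let $\varepsilon_\omega(M)$ and $\varepsilon'_\omega(M')$ be the signs of $\langle\omega,\phi(M)\rangle$ and $\langle\omega,\phi'(M')\rangle$. We define these series as upper limits of their partial sums, so that the signs are jointly measurable. The signs have mean zero, and their correlation is $\frac2\pi\arcsin\langle\phi(M),\phi'(M')\rangle=\frac12\langle M,M'\rangle$. Therefore
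$$\mathbb E_\omega\Big[\big(1+\tfrac12\varepsilon_\omega(M)\big)\big(1-\tfrac12\varepsilon'_\omega(M')\big)\Big]=1-\tfrac18\langle M,M'\rangle. \tag{5}$$

2. We now show that one factor of $\Theta$ turns a product of functions into an average of products. Let $f_t$ and $g_t$ have age $t<T$. By Lemma 3, we can apply Lemma 4 to them. With the corresponding $U$ and $V$, put
$$f^\omega_{t+1}=\Big(1+\tfrac12\varepsilon_\omega\big(\tfrac{U}{5L^2}\big)\Big)H_1f_t,\qquad g^\omega_{t+1}=\Big(1-\tfrac12\varepsilon'_\omega\big(\tfrac V{2L}\big)\Big)H_1g_t .$$
These functions have age $t+1$ for every $\omega$. By (5) and the choice of $\rho$, we have for all $y$, $Z$ and $j$
$$\begin{aligned}&\mathbb E\big[f_t(y+(\xi_j,\gamma_j))\,g_t(Z+B_j)\,(1-\rho\,\xi_j^TB_j\gamma_j)\big]\\&\qquad=H_1f_t(y)\,H_1g_t(Z)\,\big(1-\rho\langle U(y),V(Z)\rangle\big)=\mathbb E_\omega\big[f^\omega_{t+1}(y)\,g^\omega_{t+1}(Z)\big].\end{aligned}\tag{6}$$

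3. We claim that, for all functions $f_t,g_t$ of age $t\le T$,
$$\mathbb E\Big[f_t\Big(\sum_{j\le T-t}(\xi_j,\gamma_j)\Big)\,g_t\Big(\sum_{j\le T-t}B_j\Big)\prod_{j\le T-t}(1-\rho\,\xi_j^TB_j\gamma_j)\Big]\ge0. \tag{7}$$
For $t=T$, the left-hand side is $f_T(0)g_T(0)>0$. For $t<T$, integrate the triple of index $T-t$ by means of (6). This writes the left-hand side as an average of expressions of the same form with age $t+1$. Fubini's theorem applies because the functions are uniformly bounded and the weight is a polynomial. The claim follows by downward induction.

4. Finally, rescale the arguments of $f$ and $g$ so that they become functions of the unnormalized sums. Integrating the triples of index greater than $T$ replaces them by functions of age 0. The proposition is then (7) with $t=0$. □

**Lemma 5.** *The weight $\Theta$ has the following properties.*

*(a) $\mathbb E[\Theta\mid\xi,B]=1$.*

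*(b) For square-integrable $f,g$, we have $|\mathbb E[f(\xi,\gamma)g(B)\Theta]|\le(\mathbb Ef^2)^{1/2}(\mathbb Eg^2)^{1/2}$.*

*(c) For $f,g$ with values in $[0,1]$, we have $\mathbb E[f(\xi,\gamma)g(B)\Theta]\ge-2e^{-d}$.*

*(d) For bounded $f$, we have $\mathbb E[f(\xi,\gamma)B_{ij}\Theta]=-\tau\,\mathbb E[f(\xi,\gamma)\,(\xi\gamma^T)_{ij}]$, where*
$$\tau=\frac{\rho}{\sqrt{8T}}\ge\frac{10^{-5}}{\Lambda^2\sqrt d}.$$

*Proof.* For (a), integrate over the vectors $\gamma_t$.

For (b), expand $\Theta$. A term is specified by a set $S\subseteq\{1,\dots,T\}$ and a pair $(i_t,j_t)$ for each $t\in S$. It equals
$$(-\rho)^{|S|}\prod_{t\in S}(\xi_t\gamma_t^T)_{i_tj_t}\ \prod_{t\in S}(B_t)_{i_tj_t}.$$
The first products form an orthonormal family, and so do the second ones. Since $\rho\le1$, the inequalities of Cauchy–Schwarz and Bessel give (b).

For (c), replace $f$ by $\max(f,e^{-d})$, and then $g$ by $\max(g,e^{-d})$. By (b), each replacement changes the expectation by at most $e^{-d}$. Proposition 1 applies to the new functions.

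For (d), integration over the matrices $B_t$ gives
$$-\frac{\rho}{\sqrt{2T}}\sum_{t\le T}\mathbb E[f(\xi,\gamma)\,(\xi_t\gamma_t^T)_{ij}].$$
Moreover, $\mathbb E[\xi_t\gamma_t^T\mid\xi,\gamma]=\xi\gamma^T/(2T)$. The estimate of $\tau$ follows from $T\le4d/\Lambda^2$. □

### 4.3 Computing the lower bound

*Proof of Theorem 2.* Let $G\ge0$ be the gap over the functions $x^TBw$. We may assume that $G$ is finite.

1. *Choice of the points.* Fix $x\in\{-1,1\}^n$. The projections on $w$ of the classes above $x$ are countable unions of polyhedra, and they cover $[-1,1]^m$. So one of them, $W_x$, has volume at least $2^{m-k}$.

   Let $\Omega_m\le(2\pi e/m)^{m/2}$ be the volume of the Euclidean unit ball. Urysohn's inequality [20], applied to the closed convex hull of $W_x$, gives
$$\mathbb E\sup_{w\in W_x}\gamma^Tw\ \ge\ \mathbb E|\gamma|\cdot\big(\operatorname{vol}W_x/\Omega_m\big)^{1/m}.$$
Since $\mathbb E|\gamma|\ge\sqrt{2m/\pi}$, the right-hand side is at least $\frac{2}{\pi\sqrt e}\,m\,2^{-k/m}$, and $\frac{2}{\pi\sqrt e}>\frac13$. By monotone convergence, the class contains a finite set $E_x$ such that
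$$\mathbb E\max_{p\in E_x}\gamma^Tw\ge\tfrac13m\,2^{-k/m}.$$

   We now define a random point $p=(x,w,v)$ as a function of $(\xi,\gamma)$. Let $x$ be the sign vector of $\xi$, and let $p$ maximize $\gamma^Tw$ over $E_x$, with ties broken in a fixed order. Conditioning on $\xi$, we get
$$\mathbb E[(x^T\xi)(w^T\gamma)]\ge\sqrt{2/\pi}\;n\cdot\tfrac13m\,2^{-k/m}\ge\tfrac14nm\,2^{-k/m}. \tag{8}$$

2. *Choice of the instances.* Put $K=4\sqrt{nm(n+m)}$ and $\lambda=(1+2G)K$. Let $\chi(B)$ be the indicator of the event $\|B\|\le K$. A union bound over pairs of sign vectors gives
$$\Pr[\chi(B)=0]\le2^{n+m}e^{-8(n+m)}\le e^{-7(n+m)}. \tag{9}$$
The minimum and maximum of $x^TBw$ on $D$ are $-\|B\|$ and $\|B\|$. Hence $v_P(x^TBw)\ge-\lambda$ whenever $\chi(B)=1$.

   Apply Lemma 1 to each such $B$, with the bound $-\lambda$. The coefficients can be chosen as Borel functions of $B$, because a finitely generated cone is a finite union of simplicial cones. We set them to zero when $\chi(B)=0$. Divide each $e_i$ by its maximum over the finite set $\bigcup_xE_x$, and discard it if this maximum is zero. Since $\lambda+x^TBw\le2\lambda$ when $\chi(B)=1$, the new multipliers are at most $2\lambda$. We obtain
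$$\chi(B)\,(\lambda+x^TBw)=\sigma(x,B)+2\lambda\sum_{i=1}^rf_i(\xi,\gamma)\,g_i(B), \tag{10}$$
where $\sigma\ge0$ and the functions $f_i,g_i$ have values in $[0,1]$. The term $\sigma$ depends on $p$ only through $x$, because $E_x$ lies in one class.

3. *Integration of the right-hand side.* Multiply (10) by $\Theta$ and take expectations. By Lemma 5(a), the term $\sigma$ contributes $\mathbb E\sigma\ge0$. By Lemma 5(c), the sum contributes at least $-4\lambda re^{-d}=-\lambda$.

4. *Integration of the left-hand side.* By Lemma 5(a), $\mathbb E[\lambda\chi\Theta]\le\lambda$. By Lemma 5(d) and (8),
$$\mathbb E[x^TBw\,\Theta]=-\tau\,\mathbb E[(x^T\xi)(w^T\gamma)]\le-\tfrac14\tau nm\,2^{-k/m}.$$
It remains to control the truncation. Apply Lemma 5(b) to each pair $x_iw_j$ and $(1-\chi)B_{ij}$. Using $\mathbb EB_{ij}^4=3$ and (9), we find
$$\big|\mathbb E[(1-\chi)\,x^TBw\,\Theta]\big|\le nm\,\big(3e^{-7(n+m)}\big)^{1/4}\le1\le\lambda .$$

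Steps 3 and 4 give $\frac14\tau nm\,2^{-k/m}\le3\lambda$. Since $nm/(n+m)\ge\nu/2$, we conclude that
$$1+2G\ge\frac{\tau\,2^{-k/m}}{48}\sqrt{\frac{nm}{n+m}}\ge10^{-7}\,\frac{2^{-k/m}}{\Lambda^2}\sqrt{\frac\nu d}.\qquad\square$$

## 5 A scheme that nearly attains the lower bound

We refine MIQCR in two ways. First, we extract $\ell$ binary digits from each continuous variable. Such expansions are commonly used to build relaxations [1, 4]; here the reformulation stays exact. Second, we add disjunctive constraints on groups of $b$ variables.

**Theorem 3.** *For all integers $\ell\ge0$ and $b\ge1$, there is a scheme $P$ with*
$$k\le\ell m,\qquad r=O\Big((n+m)\big(\ell m+\textstyle\sum_i\log_22u_i\big)+2^bnm\Big),$$
$$\operatorname{gap}(P)\le6+2^{-\ell}\sqrt{\lceil\nu/b\rceil/2}.$$

*Proof.*

1. *The scheme.* Let $\eta=2^{-\ell}$, and write $w=(1-\eta)\hat w+\eta\tilde w$. Here $\tilde w\in[-1,1]^m$, and each $\hat w_j$ takes $2^\ell$ equally spaced values from $-1$ to $1$. When $\ell=0$, we omit $\hat w$. The resulting vectors $w$ fill exactly $[-1,1]^m$.

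   Build the polyhedron of Section 2 for the scaled integer variables $(x,\hat w)$ and the continuous variables $\tilde w$. Only the binary digits are declared integer, and only the $\ell m$ digits of $\hat w$ can be free. We denote by $X$, $\hat W$ and $Z$ the variables that stand for $xx^T$, $\hat w\hat w^T$ and $x\tilde w^T$.

   Suppose that $n\le m$; otherwise, exchange rows and columns in what follows. Split the rows of $Z$ into $q=\lceil\nu/b\rceil$ groups of at most $b$ rows. For each group $S$, add continuous variables $\theta_\epsilon\in\mathbb R$ and $\zeta_\epsilon\in\mathbb R^m$, with the constraints
$$Z_S=\sum_{\epsilon\in\{-1,1\}^S}\epsilon\,\zeta_\epsilon^T,\qquad\|\zeta_\epsilon\|_\infty\le\theta_\epsilon,\qquad\sum_\epsilon\theta_\epsilon=1. \tag{11}$$
These constraints are valid: write $x_S$ as a convex combination $\sum_\epsilon\theta_\epsilon\epsilon$, and take $\zeta_\epsilon=\theta_\epsilon\tilde w$. The size of the scheme is as stated.

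2. *The linearized term.* Constraints (11) imply $\langle B,Z\rangle\ge-\sum_S\|B_S\|$. For each $S$, choose a sign vector $\epsilon_S$ such that $y_S=B_S^T\epsilon_S$ satisfies $\|y_S\|_1=\|B_S\|$. With independent random signs, Khintchine's inequality [21] and the Cauchy–Schwarz inequality give
$$\|B\|\ge\mathbb E\Big\|\sum_S\pm y_S\Big\|_1\ge\frac1{\sqrt2}\sum_j\Big(\sum_Sy_{S,j}^2\Big)^{1/2}\ge\frac1{\sqrt{2q}}\sum_S\|B_S\|.$$
Thus $\langle B,Z\rangle\ge-\sqrt{2q}\,\|B\|$ on $P$.

3. *The size of the coefficients.* We may assume $c_0=0$. Let $R=\max_Dh-\min_Dh$, and let $A^\circ$ be the off-diagonal part of $A$. We claim that
$$\|a\|_1+\|c\|_1\le\frac R2,\qquad\|B\|\le\frac R2,\qquad\|A^\circ\|\le R,\qquad\sum_{i:u_i\ge2}|A_{ii}|\le\frac{9R}8. \tag{12}$$
The first two bounds follow by taking signed sums of the four values $h(\pm x,\pm w)$ at a vertex of the box.

   For the third, let $Q(x)=x^TA^\circ x$. At sign vectors, $Q(x)=\frac12(h(x,0)+h(-x,0))-\operatorname{tr}A$. So $Q$ varies by at most $R$ over sign vectors, and, being multilinear, over the whole cube. We conclude with the identity $x^TA^\circ x'=Q(\frac{x+x'}2)-Q(\frac{x-x'}2)$.

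   For the fourth, the average of $h(x,0)$ over $x_i=\pm t_i$ is $\sum_iA_{ii}t_i^2$. When $u_i\ge2$, we may take either $t_i=1$ or a feasible value $t_i\in[0,1/3]$. Making these choices according to the signs of the $A_{ii}$, and then in the opposite way, gives $\frac89\sum_{u_i\ge2}|A_{ii}|\le R$. The same averaging also shows that $\min_Dh\le\operatorname{tr}A$.

4. *The objective function.* We use the semidefinite dual form of Grothendieck's inequality, with Krivine's bound on the constant [15]. For every matrix $M$, there are nonnegative diagonal matrices $\Delta,\Delta'$ of total trace at most $1.8\|M\|$ such that $y^TMy'+y^T\Delta y+y'^T\Delta'y'\ge0$ for all $y,y'$.

   Apply this to $A^\circ$ with $y=y'=x$, and to $(1-\eta)B$ with $(y,y')=(x,\hat w)$. By (12), we obtain nonnegative diagonal matrices $\Delta,\Delta'$ of total trace at most $2.7R$ for which
$$F_0=x^TA^\circ x+(1-\eta)x^TB\hat w+x^T\Delta x+\hat w^T\Delta'\hat w$$
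is a positive semidefinite form. Then
$$F=F_0+w^TCw+a^Tx+c^Tw-\langle\Delta,X\rangle-\langle\Delta',\hat W\rangle+\sum_iA_{ii}X_{ii}+\eta\langle B,Z\rangle$$
is convex and equals $h$ on $P_{\mathbb Z}$.

   On $P$, the entries of $x$, $w$, $X$ and $\hat W$ lie in $[-1,1]$, and $X_{ii}=1$ when $u_i=1$. Steps 2 and 3 therefore give
$$\min_Dh-F\le\frac R2+2.7R+\frac{9R}4+\eta\sqrt{2q}\,\frac R2\le\big(6+\eta\sqrt{q/2}\big)R.\qquad\square$$

**Corollary 1.** *The gap of MIQCR, with its own objective functions (2), is at most $6+\sqrt{\nu/2}$ and at least $\frac12(\sqrt{\nu/2}-1)$. In particular, it is at most 6 when $m=0$.*

*Proof.* Take $\ell=0$ and $b=1$ in the previous proof. Constraints (11) then reduce to $|Z_{ij}|\le1$ and can be omitted, and $F$ has the form (2). When $m=0$, the terms involving $w$ and $Z$ are absent. This proves the upper bound.

For the lower bound, let $\nu\ge1$, and let $\nu'\in(\nu/2,\nu]$ be a power of two. Take $h=x^TBw$, where $B$ is a Hadamard matrix of order $\nu'$ padded with zeros. Then $\|B\|\le\nu'^{3/2}$.

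The continuous diagonal block of the Hessian of $h_\beta$ is zero, so convexity forces the mixed block to be zero as well. Thus $h_\beta=\langle\beta',xx^T-X\rangle+\langle B,Z\rangle$ with $\beta'\succeq0$. The point $x=0$, $w=0$, $X=I$, $Z=-B$ satisfies (1), and its value is at most $-\nu'^2$. The gap is therefore at least $(\nu'^2-\|B\|)/(2\|B\|)\ge\frac12(\sqrt{\nu'}-1)$. □

**Corollary 2.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $n,m\ge1$, $k\ge0$ and $r\ge(n+m+\sum_i\log_22u_i)^{c_3}$. Let $\Gamma$ be the infimum of $\operatorname{gap}(P)$ over the schemes with at most $r$ inequalities and at most $k$ free integer variables. Then*
$$c_1\,\frac{1+\Phi}{(\log\log r)^2}\le1+\Gamma\le c_2\,(1+\Phi),\qquad\text{where }\ \Phi=2^{-k/m}\sqrt{\frac{\nu}{\log r}} .$$

*Proof.* The lower bound follows from Theorem 2 and $\Gamma\ge0$. For the upper bound, apply Theorem 3 with $\ell=\min(\lfloor k/m\rfloor,\lceil\log_2\nu\rceil)$ and $b=\lfloor\frac12\log_2r\rfloor$. If $c_3$ is large enough, this scheme has at most $r$ inequalities. □

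*Example.* Let $m=n$, and let the bounds $u_i$ have polynomial length.

- With polynomial size and $k=O(n)$, the best gap is $\sqrt{n/\log n}$, up to a factor $O((\log\log n)^2)$. The gap of MIQCR is $\Theta(\sqrt n)$.
- With $\log r=n^{o(1)}$, a bounded gap requires $k\ge(\frac12-o(1))\,n\log_2n$. The choice $\ell=\lceil\frac12\log_2n\rceil$, $b=1$ gives a gap below 7 with polynomial size.
- With $k=O(n)$, a bounded gap requires $r\ge\exp(\Omega(n/\log^4n))$. The choice $\ell=0$, $b=n$ gives a gap below 7 with $r=2^{O(n)}$.

## 6 Conclusion and future research

For pure integer programs, MIQCR carries a semidefinite bound into a convex quadratic program over a fixed polyhedron of polynomial size. We have shown that no such scheme does this exactly once there is a continuous variable. With many continuous variables, the worst-case gap on a box grows like $\sqrt\nu$. Additional inequalities reduce it only by about the square root of the logarithm of their number. In contrast, each additional binary digit per continuous variable halves it, until it is bounded.

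Three questions remain open. The first is whether the factor $(\log\log r)^2$ in Corollary 2 can be removed; it comes only from Lemma 3. The second is how the trade-off changes when $C$ is required to be uniformly positive definite, since our hard instances have $C=0$. The third is computational. Our results concern worst-case root bounds, and we have not tested whether a few digits per continuous variable also shorten the branch and bound search.
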